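# Chaotic Dimensionality Expansion in Random Binary Networks Has an Inverse-Square-Root Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaos lets a network of binary neurons spread a stimulus from a few neurons over the whole population within one time constant. What is the dimension of the resulting representation? We compute its principal-component spectrum rigorously. We consider asynchronous networks of $N$ neurons with independent centered Gaussian couplings of any strength, a sigmoidal activation probability, noise shared across stimuli, and an initial state independent of the couplings. Stimuli enter through a fixed number of neurons and follow a sufficiently spread-out law, such as a Gaussian mixture in dimension at least three. At every fixed time $t>0$, the $k$-th covariance eigenvalue has order $\sqrt{N/k}$ for each $k=o(N)$. In mean square over a logarithmic rank axis it is asymptotic to $A(t)\sqrt{N/k}$, with an explicit amplitude that rises and then decays. The participation ratio therefore grows only as $N/\log N$. We also show that distances between responses have Gaussian fluctuations of size $\sqrt{N\log N}$. This gives the limiting accuracy of least-squares classification of noisy random patterns from a fixed number of examples. The accuracy falls to chance when the number of input neurons is $o(\log N)$.

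## I. Introduction

A neuron with all-or-nothing output can turn a tiny change of its input into a full change of its state. In a large random network this produces a form of chaos with no finite Lyapunov exponent [1]. Keup, Kühn, Dahmen and Helias [2] proposed that such chaos computes by embedding low-dimensional stimuli into a high-dimensional space, where a linear readout can separate them. They derived a replica equation for the Hamming distance between two responses and interpreted twice this distance as a dimension. They then predicted a transient gain in separability that peaks after $2\ln2$ time constants and grows with network size.

A distance, however, does not determine a dimension. What a noisy linear readout can extract depends on how the variance is distributed over principal components. Mean-field theory cannot resolve this distribution for stimuli confined to a few neurons, because at leading order it places all their responses at the same mutual distance. The entire geometry of the representation lies in the corrections.

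Here we determine this geometry for quenched couplings (Section II A). We prove that the covariance spectrum is a power law with exponent $1/2$, without tuning of any parameter, and compute its amplitude (Section II B). The law is built by a self-similar cascade just after stimulus onset (Section II C). The same cascade makes distances fluctuate anomalously (Section II D). As a result, classification from a fixed number of examples becomes possible only with order $\log N$ input neurons (Section II E). All proofs are in the appendices.

## II. Results

### A. Network and stimuli

Time is measured in units of the mean update interval. The couplings $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables with $g>0$, and $J_i$ denotes row $i$. The activation probability $p$ is a distribution function with a continuous, bounded, strictly positive derivative, for example $p=(1+\tanh)/2$.

Each neuron has an independent Poisson clock of rate one. When clock $i$ rings, an independent threshold $\theta$ with distribution function $p$ is drawn, and $x_i$ is replaced by $\operatorname{sgn}(J_i\cdot x-\theta)$.

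A stimulus $a\in\mathbb R^L$ is the initial state of the first $L$ neurons, called input neurons. The others start from a deterministic vector of signs. As in [2], all stimuli are processed with the same couplings, clocks and thresholds. We write $x_t(a)$ for the response and

$$D_t(a,a')=\tfrac14|x_t(a)-x_t(a')|^2,$$

which is the Hamming distance when both states are binary.

Let $F(u)=\mathbb E|p(h)-p(h')|$, where $h,h'$ are centered jointly Gaussian variables with variance $g^2$ and correlation $1-2u$. The replica equation of [2] reads

$$\dot\delta=F(\delta)-\delta,\qquad F(u)\sim c\sqrt u\ \ (u\to0),\qquad c=2\sqrt{2/\pi}\,g\,\mathbb E\,p'(gZ).\tag{1}$$

Here and below, $Z$ is a standard Gaussian variable and $\Phi$ is its distribution function. Let $\delta(t)$ be the unique solution with $\delta(0)=0$ and $\delta(t)>0$ for $t>0$. The dimension assigned to the representation in [2] corresponds to $d(t)=2N\delta(t)$.

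### B. The covariance spectrum is a power law

Fix $L$ and a stimulus law $\mu$ on $\mathbb R^L$ such that, for some $\varepsilon\in(0,1/2]$,

$$\int e^{\varepsilon|a|^2}\mu(da)<\infty,\qquad\iint|a-a'|^{-2-\varepsilon}\mu(da)\mu(da')<\infty.\tag{H}$$

Finite mixtures of nondegenerate Gaussians with $L\ge3$ satisfy (H). This includes the noisy patterns of [2], where $L=10$.

For one realization of the network, let $\Sigma_t$ be the covariance matrix of $x_t(a)$ under $a\sim\mu$. Its eigenvalues are $\lambda_1(t)\ge\dots\ge\lambda_N(t)$. Define

$$\kappa=4\sqrt\pi\int_{\mathbb R}\Phi(z)^2(1-\Phi(z))^2dz\approx0.702,\qquad A(t)=\frac{\sqrt{2\kappa}}{c}\,\dot\delta(t).$$

**Theorem 1.** *Assume (H) and let $N\to\infty$. In (i)–(iii), $t>0$ is fixed. All limits hold in probability.*

*(i) For any ranks $1\le k_1<k_2\le N$ with $k_2/k_1\to\infty$,*

$$\frac1{\log(k_2/k_1)}\sum_{k=k_1}^{k_2}\frac1k\left(\frac{\lambda_k(t)}{A(t)\sqrt{N/k}}-1\right)^2\to0.$$

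*(ii) For every sequence $1\le k=o(N)$, the ratio $\lambda_k(t)/\sqrt{N/k}$ is bounded away from zero and infinity in probability.*

*(iii) The total variance and the participation ratio satisfy*

$$\frac{\operatorname{tr}\Sigma_t}{d(t)}\to1,\qquad\frac{\log N}{N}\,\frac{(\operatorname{tr}\Sigma_t)^2}{\operatorname{tr}\Sigma_t^2}\to\frac{2c^2}{\kappa}\,\frac{\delta(t)^2}{\dot\delta(t)^2}.$$

*(iv) If instead $t\to0$, $k\to\infty$ and $k=o(Nt^2)$, then $\lambda_k(t)/\big(A(t)\sqrt{N/k}\big)\to1$.*

Thus $d(t)$ is the total variance of the representation. The participation ratio is smaller by a factor of order $\log N$, because each octave of ranks contributes about equally to $\operatorname{tr}\Sigma_t^2$.

The amplitude does not depend on $\mu$. It vanishes as $t\to0$ and as $t\to\infty$, so the power law is transient. In the approximation $F(u)\approx c\sqrt u$ used in [2], one has $\dot\delta=c^2e^{-t/2}(1-e^{-t/2})$, which peaks at $t=2\ln2$. The optimal time found there is thus the time of largest spectral amplitude.

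### C. Half of the variance of a new feature is inherited

The power law arises at times $N^{-1/2}\ll t\ll1$. Put

$$v(z)=4\Phi(z)(1-\Phi(z)),\qquad v_1(z)=4\Phi'(z)^2.$$

These are the variances of $\operatorname{sgn}(Z-z)$ and of its linear part in $Z$. They satisfy

$$v_1\le v,\qquad\int v=4/\sqrt\pi,\qquad\int v_1=2/\sqrt\pi.\tag{2}$$

For $w,q\ge0$ define

$$\Psi(w,q)=\frac{\sqrt\pi}4\int_{\mathbb R}\log\big(1+w(v-v_1)+qv_1\big)\,dz.$$

**Proposition 1.** *Assume (H), $t\to0$ and $Nt^2\to\infty$. There are a function $\ell$ and a measure $\nu$ on $(0,\infty)$, independent of $g$, $p$ and $\mu$, such that in probability*

$$\frac{\log\det(1+w\Sigma_t)}{d(t)}\to\ell(w),\qquad\frac{\#\{k:\lambda_k(t)>\lambda\}}{d(t)}\to\nu((\lambda,\infty)).$$

*This holds for every $w>0$ and every $\lambda>0$ that is not an atom of $\nu$. Moreover $\ell=\Psi(w,w\ell')$, and $\lambda^2\nu((\lambda,\infty))\to\kappa$ as $\lambda\to\infty$.*

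The intuition is as follows. A neuron updated for the first time thresholds a random projection of the current representation, which adds a new function of the stimulus. By (2), half of the added variance is linear in the existing features. This half reinforces each principal component in proportion to its size, and the other half opens a new direction. A component created when the total variance was $k$ therefore has size of order $\sqrt{d/k}$ once the total variance is $d$.

### D. Distances fluctuate anomalously

**Theorem 2.** *Fix $t>0$, $C_0<\infty$ and a number of stimuli. Let the stimuli $a^\alpha\in\mathbb R^L$, which may depend on $N$, satisfy $L\le\log^2N$, $|a^\alpha|^2\le C_0\log N$, and $|a^\alpha-a^\beta|\ge1/C_0$ for $\alpha\ne\beta$. Then, jointly over pairs,*

$$\frac1{\sqrt{\log N}}\left(\frac{c\,[D_t(a^\alpha,a^\beta)-N\delta(t)]}{\sqrt N\,\dot\delta(t)}-|a^\alpha-a^\beta|\right)\Longrightarrow\xi^{\alpha\beta},$$

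$$\xi^{\alpha\beta}=\sqrt{\kappa/2}\,(Z+Z_{\alpha\beta})+\sqrt{(1-\kappa)/2}\,(Z_\alpha+Z_\beta).$$

*Here $Z$, $Z_\alpha$ and $Z_{\alpha\beta}=Z_{\beta\alpha}$ are independent standard Gaussians.*

The network thus amplifies the Euclidean distance between stimuli by a factor of order $\sqrt N$. In the units of the input, chaos adds an error of size $\sqrt{\log N}$. Signal and error carry the same factor $\dot\delta(t)$, because both act as small shifts of the time at which the responses separate.

### E. Classification from few examples needs logarithmically many inputs

We now consider the task of [2] without readout noise. Fix $P\ge2$, $n\ge1$ and $\sigma>0$. Draw $P$ independent uniform templates from $\{-1,1\}^L$. An example of a class is its template plus independent $\mathcal N(0,\sigma^2)$ noise in each entry.

The training set has $n$ examples per class, so its size is $M=nP$. For each class, take the linear readout of $x_t$ with smallest weight norm that interpolates the one-hot labels. A new example is assigned to the class with the largest output.

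**Theorem 3.** *Fix $t>0$ and suppose $L/\log N\to L_0\in[0,\infty)$. The probability of correct classification, over network and data, converges to*

$$\mathbb E\,\Phi(Z+\Delta)^{P-1},\qquad\Delta=\frac{\sqrt{2nL_0}\,\big(\sqrt{1+\sigma^2}-\sigma\big)}{s_M},$$

*where*

$$s_M^2=\frac\kappa2\big(1+q^2(M-2)\big)+\frac{1-\kappa}2\big(1-q(M-2)\big)^2.$$

*For readouts with a free offset, $q=1/M$. Without an offset, $q=(1-2\delta(t))/[2\delta(t)+M(1-2\delta(t))]$.*

The limit equals the chance level $1/P$ when $L=o(\log N)$, and it approaches one as $L_0\to\infty$. With an offset it is independent of the coupling strength, the activation function and the readout time.

## III. Discussion

### A. Discrete and continuous signaling

Consider a rate network $\dot h=-h+J\,\mathrm T(h)$ with Lipschitz $\mathrm T$ and shared additive noise. Since $\|J\|_{\rm op}\le3g$ with high probability, Grönwall's inequality bounds its total stimulus-induced variance at a fixed time by a constant independent of $N$. This remains true in its chaotic regime. In the binary network, the same stimuli produce a diverging eigenvalue at every rank $o(N)$.

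### B. Relation to earlier work

The square-root instability and Eq. (1) are due to [1, 2]. Rigorous mean-field limits for random dynamics go back to [3, 4]. Bauer, Keup, Kadmon and Helias [5] derived the infinite-size kernel of the binary network. They showed that its jump at coinciding stimuli acts as a regularizer, and they related chaotic kernels to the power laws measured in [6]. All our stimuli lie inside that jump, where the limiting kernel is constant off the diagonal. Our results describe the structure hidden there.

Covariance spectra of ongoing activity are a different object. In chaotic rate networks their participation ratio is extensive [7]. In linear networks a power-law tail appears near critical coupling [8].

Several ideas in the proofs have precedents. Splitting a nonlinearity into a linear part and an effectively white remainder is standard for random feature matrices [9, 10]. Proportional reinforcement produces power laws in Simon's model [11], and reinforcement with exponent $1/2$ produces logarithmic variances in critical urns [12]. Lemma 1 is related in spirit to bounds on adaptive data analysis with few-bit queries [13].

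### C. Limitations and predictions

At fixed time, we identify the constant $A(t)$ only in the averaged sense of Theorem 1(i). For an individual rank we prove the order of magnitude, and we obtain the constant when $t\to0$. We do not treat initial states that depend on $J$.

Theorem 3 keeps the training set fixed as $N$ grows. It limits the conclusion that larger networks classify better, but it does not conflict with the simulations of [2], which use more examples than neurons.

For systems described by the model, the theory predicts:

1. Stimulus-induced variances decay with rank as $k^{-1/2}$.
2. Their amplitude follows the time derivative of the mean distance between responses.
3. The participation ratio per neuron decreases as $1/\log N$.

## Appendices

### A. Control of the quenched couplings

**Conventions.** Fix a time horizon $T$ and take $N$ large. Constants $C$ do not depend on $N$, on times in $[0,T]$, or on the individual stimuli. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Set

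$$\Lambda=\log^2N,\quad t_0=N^{-1/2},\quad t_*=\log^{-3}N,\quad m_t=Nt^2,\quad\eta=\varepsilon/4.$$

For Theorems 2 and 3, take $\varepsilon=1/2$.

We make two reductions. First, we assume $L\le\Lambda$ and $|a|\le\log N$. Under (H), conditioning $\mu$ on this ball changes $\Sigma_t$ in trace norm by less than any power of $N$. Second, we condition on no input neuron being updated before $t_*$. This event has probability at least $1-Lt_*\to1$, and the conditioning merely starts the input clocks at $t_*$.

We use Burkholder's inequality [14] in the following form. A martingale $X$ starting at zero with jumps bounded by $K$ satisfies $\|\sup|X|\|_4\le C(\|\langle X\rangle^{1/2}\|_4+K)$.

**The replica equation.** The number $F(u)$ is the probability that $\theta$ separates $h$ from $h'$. The derivative of a standard bivariate Gaussian quadrant probability in the correlation equals the density at the corner. Averaging this identity over $\theta$ gives

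$$F'(u)=\sqrt{2/\pi}\,g\,u^{-1/2}\,\mathbb E\,p'(g\sqrt{1-u}\,Z).$$

Put $F(u)=F(1)$ for $u>1$. Then $z\mapsto F(z^2)$ is Lipschitz on $[0,\infty)$ and smooth on $[0,1)$. Hence $b(z)=(F(z^2)-z^2)/(2z)$ is Lipschitz, with $b(0)=c/2$.

The function $z=\sqrt\delta$ solves $\dot z=b(z)$, which gives existence and uniqueness of $\delta$. Two independent fields are separated with probability at most $1/2$, so $F(1/2)\le1/2$. Therefore $\delta<1/2$ and $\dot\delta>0$ for all $t>0$. As $t\to0$, $\delta\sim c^2t^2/4$ and $\dot\delta\sim c^2t/2$. Taylor expansion in $z$ gives, for $u\ge0$ and $\delta=\delta(t)$,

$$|F(u)-F(\delta)-F'(\delta)(u-\delta)|\le C(\sqrt u-\sqrt\delta)^2/t.\tag{A1}$$

**Two replicas.** Fix $a\ne a'$ and put $Y_t=\sqrt{D_t}\le2\sqrt N$. Let $H_t$ count the non-input neurons on which the responses differ, and write $D_t=D_0+H_t+I_t$. The input term $I$ vanishes before $t_*$ and is bounded by $C\Lambda$. Its total variation is at most $D_0$ plus the number of input updates, so it has $L^4$ norm at most $C\Lambda$.

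Call a non-input neuron *fresh* until its first update, and let $N_t$ count the fresh neurons. An update *splits* the pair if it gives the two replicas different values. Let $\gamma$ be the law of a row of $J$, and set

$$\phi_t(j)=|p(j\cdot x_t(a))-p(j\cdot x_t(a'))|,\qquad\bar\phi_t=\int\phi_t\,d\gamma.$$

Then

$$\frac{Y_t}{C\sqrt N}\le\bar\phi_t\le\|\phi_t\|_{L^2(\gamma)}\le\frac{CY_t}{\sqrt N},\qquad|\bar\phi_t-F(D_t/N)|\le\frac{C\Lambda}N.\tag{A2}$$

The upper bound holds because $p$ is Lipschitz. For the lower bound, restrict both fields to a large fixed interval, on which $p'$ is bounded below. By Cauchy–Schwarz, this retains at least half of their expected absolute difference. For the last bound, rescale both states to norm $\sqrt N$, which moves each by at most $C\Lambda/\sqrt N$.

Let $\mathcal F_t$ be generated by the clocks and the two trajectories up to time $t$.

**Lemma 1.** *Given $\mathcal F_t$, the rows of $J$ are independent, with densities $\rho_{i,t}$ relative to $\gamma$. For fresh neurons $\rho_{i,t}=1$. The sum $W_t=\sum_{i>L}(\rho_{i,t}-1)$ satisfies*

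$$\mathbb E\|W_t\|_{L^2(\gamma)}^2\le N(e^{3t}-1).$$

*Proof.* Condition on the clocks and proceed update by update. An update of neuron $i$ has four possible outcomes $o$. Given $J$ and the past, outcome $o$ has a probability $q_o(J_i)\le1$, where the function $q_o$ is determined by the observed past.

By Bayes' rule the posterior remains a product, and only $\rho_i$ changes. It becomes $\rho_iq_o/\bar q_o$ with probability $\bar q_o=\int\rho_iq_o\,d\gamma$. Since $\sum_oq_o=1$, each $\rho_i$ is an $L^2(\gamma)$-valued martingale. These martingales change at different steps, so they are orthogonal.

The conditional mean of the new supremum is $\sum_o\sup(\rho_iq_o)\le4\sup\rho_i$. Averaging over the Poisson number of updates gives $\mathbb E\sup\rho_{i,t}\le e^{3t}$. Finally, $\int(\rho_i-1)^2d\gamma\le\sup\rho_i-1$. ∎

Put $\omega_t=\|W_t\|_{L^2(\gamma)}/\sqrt N$, so that $\mathbb E\omega_t^2\le Ct$. The $\mathcal F_t$-rate of splitting updates of non-input neurons is $S_t=(N-L)\bar\phi_t+\langle\phi_t,W_t\rangle$, and $H$ has drift $S-H$. By (A2) and Cauchy–Schwarz,

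$$dD=[NF(D/N)-D+\mathcal E]\,dt+dM+dI,\qquad|\mathcal E|\le C(\Lambda+Y\omega),\tag{A3}$$

where $M$ is the martingale part of $H$.

### B. Growth of the distance between two responses

Set $y_t=\sqrt{N\delta(t)}$, $\Xi_t=Y_t-y_t$ and $B=1+Y_0^{-2-\varepsilon}$.

**Lemma 2.** *For $t_0\le t\le T$,*

$$\mathbb E(\Xi_t-Y_0)^4\le Cm_t(Bm_t^{-\eta}+t).$$

*Proof.* Let $\tau$ be the first time that $N_t<Ne^{-T}/2$ or $\mathbb E[\|J\|_{\rm op}\mid\mathcal F_t]>4g$. A binomial tail bound, and Doob's inequality applied to $(\|J\|_{\rm op}-3g)_+$, give $\mathbb P(\tau\le T)\le Ce^{-N/C}$. This event is negligible because $|\Xi|\le C\sqrt N$.

We have $\sum_i\phi_t(J_i)\le C\sqrt N\|J\|_{\rm op}Y$. The fresh neurons give a lower bound through (A2). So before $\tau$, the count $H$ increases at a rate between $\sqrt NY/C$ and $C\sqrt NY$. It decreases at rate at most $H\le2\sqrt NY$.

*Time spent at small distance.* Define

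$$\Gamma_t=\sqrt N\int_0^{t\wedge\tau}\frac{dr}{1+H_r},\qquad\tau'=\tau\wedge\inf\{t\ge t_*:H_t=0\}.$$

Let $K=1+1/Y_0$, $\psi(0)=K$, and $\psi(h)=(1+h)^{-1/2}$ for $h\ge1$. Before $\tau'$, the drift of $\psi(H)$ is at most $-\dot\Gamma/C+CK$. For $H\ge1$ this follows from $Y\ge\sqrt H$. For $H=0$ we have $t<t_*$ and $Y=Y_0$, and an upward jump lowers $\psi$ by at least $1/Y_0$.

Since $0\le\psi\le K$, it follows that $\mathbb E[\Gamma_{T\wedge\tau'}-\Gamma_{s\wedge\tau'}\mid\mathcal F_s]\le CK$ for all $s$. Write the fourth power as a time-ordered integral and condition four times. This gives $\mathbb E\Gamma_{T\wedge\tau'}^4\le CK^4$. Also $\Gamma_t\le\sqrt{m_t}$, so

$$\mathbb E\Gamma_{t\wedge\tau'}^4\le C\min(K,\sqrt{m_t})^4\le CBm_t^{1-\varepsilon/2}.$$

If $\Gamma_t\ne\Gamma_{t\wedge\tau'}$, then $t>t_*$ and one of two cases occurs.

- $H\le4$ throughout $[0,t_*]$. Then $\Gamma_t\le5T\,\Gamma_{t_*}/t_*$.
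- $H$ passes from $5$ to $0$ before $\tau\wedge T$. Take $z=C_1/\sqrt N$ with $C_1$ large. The drift of $z^{H\wedge5}$ is nonpositive for $1\le H\le4$, and at most $5z^4$ for $H\ge5$. So this case has probability at most $z^5+5Tz^4\le CN^{-2}$.

For $t>t_*$, powers of $\log N$ are bounded by $Cm_t^{\varepsilon/4}$. Since $\Gamma_t^4\le CN^2$, we conclude that

$$\mathbb E\Gamma_t^4\le CBm_t^{1-\eta}.\tag{B1}$$

*The square root of the distance.* Put $V=\sqrt{1+D}$. A jump of $H$ changes $V$ by $\pm1/(2V)+O(V^{-3})$. Use (A3), the rate bounds, and $0\le1-Y/V\le V^{-2}$. Before $\tau$ we get

$$dV=\big[\sqrt N\,b(V/\sqrt N)+O(\dot\Gamma+\Lambda+\omega)\big]dt+dM^V+O(|dI|).$$

The martingale $M^V$, stopped at $\tau$, has jumps at most one and satisfies $d\langle M^V\rangle\le C\sqrt N\,dt/V$. Cauchy–Schwarz gives $\langle M^V\rangle_t^2\le C\sqrt{m_t}\,\Gamma_t$. By the Burkholder and Young inequalities,

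$$\mathbb E\sup_{r\le t}|M^V_r|^4\le C(m_t^{2/3}+\mathbb E\Gamma_t^4).$$

Since $\dot y=\sqrt N\,b(y/\sqrt N)$ and $Y_0\le\Lambda$, Grönwall's inequality yields, on $\{\tau>T\}$,

$$|\Xi_t-Y_0|\le C\Big(1+\Gamma_t+\sup_{r\le t}|M_r^V|+\Lambda t+\int_0^t|dI|+\int_0^t\omega_r\,dr\Big).$$

The terms $\Lambda t$ and $\int|dI|$ have $L^4$ norm at most $Cm_t^{1/8}$. The left side is at most $C\sqrt N$, so the last integral may be truncated at that level. Its fourth moment is then at most $CN\,\mathbb E(\int_0^t\omega)^2\le CNt^3=Cm_tt$. Together with (B1), this proves the lemma. ∎

Let $M^0_t$ be the number of splitting updates of fresh neurons up to time $t$, minus its compensator $\int_0^tN_r\bar\phi_r\,dr$. Put $X_t=(D_t-N\delta(t))/\dot\delta(t)$.

**Lemma 3.** *For $t_0\le s\le t\le T$,*

$$X_t=X_s+\int_s^t\frac{dM_r^0}{\dot\delta(r)}+R_{s,t},\qquad\mathbb ER_{s,t}^2\le CN\big[B(m_s^{-\eta}+t)+Y_0^4/m_s\big].$$

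*Proof.* We have $\ddot\delta=(F'(\delta)-1)\dot\delta$. Hence (A1) and (A3) give

$$\dot\delta\,dX=(Q+\mathcal E)\,dr+dM+dI,\qquad|Q|\le C\Xi^2/r.$$

We bound the contributions to $R_{s,t}$ in $L^2$. By Lemma 2, that of $Q$ is at most

$$C\int_s^t\|\Xi_r\|_4^2\,\frac{dr}{r^2}\le C\sqrt N\big(Y_0^2m_s^{-1/2}+\sqrt B\,m_s^{-\eta/2}+\sqrt t\big).$$

Since $\|\mathcal E_r\|_2\le C\sqrt{Nr}$, that of $\mathcal E$ is at most $C\sqrt{Nt}$. That of $I$ is at most $C\Lambda/t_*\le C\sqrt{Nt}$.

The martingale $M-M^0$ collects the jumps of $H$ at repeated updates. Repeated updates split the pair at rate $S'_r=(N-L-N_r)\bar\phi_r+\langle\phi_r,W_r\rangle$. We have $\|N-L-N_r\|_2\le CNr$. So (A2) and Lemmas 1 and 2 give

$$\mathbb E(S_r'+H_r)\le C(\mathbb EY_r^2+m_r)\le C(Bm_r+Y_0^2).\tag{B2}$$

Thus $\int_s^td(M-M^0)/\dot\delta$ has variance at most $C(BNt+Y_0^2/s)$. Finally, $Y_0^2/s\le1+NY_0^4/m_s$. ∎

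### C. Late updates leave the leading spectrum unchanged

Assume (H) in Appendices C–E. Identify kernels with integral operators on $L^2(\mu)$, and let $\Pi$ project orthogonally to the constants. The operator

$$G_t=\sum_i\Pi x_{i,t}\otimes\Pi x_{i,t}=-2\Pi D_t\Pi$$

has the same nonzero eigenvalues as $\Sigma_t$, and $\operatorname{tr}G_t=2\iint D_t$. Integrals without a stated measure are over $\mu$. Lemma 2 gives

$$\mathbb E\iint\Xi_t^4\le Cm_t(m_t^{-\eta}+t).\tag{C1}$$

In particular $\|\operatorname{tr}G_t\|_2\le Cm_t$, and $\operatorname{tr}G_t/d(t)\to1$ in $L^2$ whenever $m_t\to\infty$.

Now use the filtration generated by the clocks and by the rows and thresholds used so far. All responses are adapted to it, and the rows of fresh neurons are independent of it. Updating a fresh neuron at time $t$ adds $u\otimes u$ to $G$, where

$$u=\Pi\operatorname{sgn}(j\cdot x_{t-}-\theta),\qquad j\sim\gamma,\qquad\|u\|\le1.$$

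The intensity of these additions is $\mathcal I_t=N_t\,\mathbb E_{j,\theta}\,u\otimes u=-2N_t\Pi\bar\phi_t\Pi$. Put $\mathcal I_t^*=-2N\Pi\bar\phi_t\Pi\ge\mathcal I_t$. By (A2) and (C1),

$$\|\operatorname{tr}\mathcal I^*_t\|_4\le CNt.\tag{C2}$$

Define an operator-valued martingale and a remainder by

$$\mathcal M_t=\sum_{t_0<r\le t}\frac{u_r\otimes u_r}{\dot\delta(r)}-\int_{t_0}^t\frac{\mathcal I_r}{\dot\delta(r)}dr,\qquad\mathcal R_t=\frac{G_t}{\dot\delta(t)}-\mathcal M_t,$$

where the sum runs over updates of fresh neurons.

For a random operator $O$, write $[O]_q=(\mathbb E\operatorname{tr}|O|^q)^{1/q}$. These norms satisfy Hölder's inequality. Apply $-2\Pi(\cdot)\Pi$ to Lemma 3, and use $[G_{t_0}]_2\le C$. This gives

$$[\mathcal R_t-\mathcal R_s]_2^2\le CN(m_s^{-\eta}+t),\qquad[\mathcal R_t]_2^2\le CN.\tag{C3}$$

**Lemma 4.** *For $t_0\le s\le t\le T$,*

$$\|\operatorname{tr}|\mathcal M_s|\|_4+[\mathcal R_s]_1\le CNs,\qquad[\mathcal M_t-\mathcal M_s]_3\le C(N/s)^{1/3}.$$

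*Proof.* The trace norm of $\mathcal M_s$ is at most $\sum\|u_r\|^2/\dot\delta(r)$ plus the compensator of this sum. By (C2), the compensator has $L^4$ norm at most $CNs$. The jumps are at most $C\sqrt N\le CNs$. Burkholder's inequality and the bound on $\operatorname{tr}G_s$ give the first claim.

We next show that

$$[\mathcal I_r]_{3/2}\le CN^{2/3}r^{1/3}.\tag{C4}$$

Since $[O]_{3/2}\le[O]_1^{1/3}[O]_2^{2/3}$, this bound holds for any $O$ with $[O]_1\le CNr$ and $[O]_2\le C\sqrt N$. By (C2) and the martingale isometry, increments of $\mathcal M$ within $[r/2,r]$ are of this kind. Summing over dyadic intervals gives the bound for $\mathcal M_r$.

By (A1), (A2) and (C1), $[\mathcal I_r^*-F'(\delta)G_r]_2\le C\sqrt N$. The factor $F'(\delta)\dot\delta$ is bounded. So by (C2) and (C3), the operator $\mathcal I_r^*-F'(\delta)\dot\delta\,\mathcal M_r$ is also of the above kind. This proves (C4).

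We now need a trace inequality. Let $O$ be self-adjoint and $Q=\lambda\,u\otimes u$, with $\lambda>0$ and $\|u\|\le1$. Then

$$\operatorname{tr}|O+Q|^3\le\operatorname{tr}|O|^3+3\operatorname{tr}(O|O|Q)+3\lambda^2\langle u,|O|u\rangle+\lambda^3\|u\|^2.\tag{C5}$$

By approximation it suffices to treat matrices. The divided differences of $3z|z|$ are at most $3(|z|+|z'|)$. So the second derivative of $z\mapsto\operatorname{tr}|O+zQ|^3$ is at most $6\operatorname{tr}(|O+zQ|Q^2)$. The absolute value is $1$-Lipschitz on self-adjoint matrices in Hilbert–Schmidt norm, so this is at most $6\operatorname{tr}(|O|Q^2)+6z\|Q\|_{\rm op}^3$. Taylor's formula gives (C5).

Apply (C5) at the jumps of $O_r=\mathcal M_r-\mathcal M_s$. The first-order terms and the drift together form a martingale, which is bounded for fixed $N$. Put $K=\sup_{s\le r\le t}[O_r]_3$. Hölder's inequality, (C2) and (C4) give

$$K^3\le C\int_s^t\Big(\frac{K[\mathcal I_r]_{3/2}}{r^2}+\frac{[\mathcal I_r]_1}{r^3}\Big)dr\le CK(N/s)^{2/3}+CN/s.$$

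Hence $K\le C(N/s)^{1/3}$. ∎

### D. The self-similar spectrum at early times

Put $\ell_t(w)=d(t)^{-1}\log\det(1+wG_t)$.

**Lemma 5.** *Let $t\to0$ and $m_t\to\infty$, and fix $w>0$. Then, in $L^1$,*

$$\frac{N_t}{\dot d(t)}\,\mathbb E_{j,\theta}\log\big(1+w\langle u,(1+wG_t)^{-1}u\rangle\big)-\Psi(w,w\ell_t'(w))\to0.$$

*Proof.* Both terms are bounded in $L^2$, by (C2) and the bound on $\operatorname{tr}G_t$. So convergence in probability suffices. By (C1), we may treat the responses as deterministic, with $\iint\Xi^4=o(d)$ and $N_t/N\to1$.

Let $\bar x=\int x_t$ and $U(a)=x_t(a)-\bar x$. Polarization gives

$$\tfrac12U(a)\cdot U(a')=\int D(a,\cdot)+\int D(a',\cdot)-\iint D-D(a,a').$$

Insert $D=(y+\Xi)^2$ and $d=2y^2$. Taking $a=a'$, where $D=0$, shows that $|U|^2/d\to1$ in $L^1(\mu)$.

Let $K(a,a')$ be the cosine of the angle between $U(a)$ and $U(a')$, with a fixed direction assigned to the zero vector. Put $\zeta(a)^2=\int\Xi(a,\cdot)^2$. Then

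$$|K(a,a')|\le\frac Cy\Big(\zeta(a)+\zeta(a')+\|\zeta\|_{L^2(\mu)}+|\Xi(a,a')|\Big).$$

This follows from polarization when the bracket is below a small multiple of $y$, and from $|K|\le1$ otherwise. Consequently

$$d\iint K^4\to0.\tag{D1}$$

Set $\varsigma=g\sqrt{d/N}$ and $h=j\cdot U/\varsigma$. This is a Gaussian field with covariance $G_t/d$. Its normalization $\hat h$ to unit variance has covariance $K$, and $\mathbb E\|h-\hat h\|^2\to0$.

Substitute $\theta=j\cdot\bar x+\varsigma z$, so that $u$ becomes $u_z=\Pi\operatorname{sgn}(h-z)$. For fixed $z$, replacing $h$ by $\hat h$ changes $u_z$ by $o(1)$ in mean square. The Hermite expansion gives

$$\operatorname{sgn}(\hat h-z)=1-2\Phi(z)+2\Phi'(z)\hat h+e,\qquad|\mathbb E\,e(a)e(a')|\le K(a,a')^2.$$

The $\mu$-average of the left side has vanishing variance. Hence $\|u_z\|^2\to v(z)$ in probability.

Let $O=wG_t(1+wG_t)^{-1}$. It annihilates constants, and it satisfies $0\le O\le1$ and $\operatorname{tr}O^2\le Cd$. By (D1),

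$$\mathbb E\langle e,Oe\rangle\le\Big(\operatorname{tr}O^2\iint K^4\Big)^{1/2}\to0.$$

The Gaussian form $\langle\hat h,O\hat h\rangle$ has variance at most $2\iint K^2\to0$. Its mean is $\operatorname{tr}(OG_t)/d+o(1)=1-\ell_t'(w)+o(1)$. Therefore, in probability,

$$\langle u_z,(1+wG_t)^{-1}u_z\rangle=v(z)-v_1(z)+v_1(z)\ell_t'(w)+o(1).$$

The substitution introduces the weight $\varsigma\,p'(j\cdot\bar x+\varsigma z)\,dz$. Since $|\bar x|^2/N\to1$, the bounded factor $p'$ has mean tending to $\mathbb Ep'(gZ)$. Chebyshev's inequality gives $\mathbb E\|u_z\|^2\le C/(1+z^2)$, so dominated convergence applies in $z$. Finally, $N\varsigma\,\mathbb Ep'(gZ)/\dot d\to\sqrt\pi/4$. ∎

**Proof of Proposition 1.** Let $s\to0$ with $m_s\to\infty$. Consider the times $t(r)=se^{r/2}$, with $r$ in a bounded interval. Then $d(t(r))/d(s)\to e^r$.

*Evolution equation.* Repeated updates remove trace at rate at most $\operatorname{tr}G_t$. By (B2), they add trace at expected rate $2\iint\mathbb ES_t'\le Cm_t$. Input updates contribute $O(1)$ in expectation. So all updates of non-fresh neurons together have expected trace-norm variation $O(sm_s+1)=o(d(s))$.

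An update of a fresh neuron changes $\log\det(1+wG)$ by the logarithm in Lemma 5. By (C2), the compensated sum of these changes has variance $O(d(s))$. Hence, in probability,

$$e^{r_2}\ell_{t(r_2)}(w)-e^{r_1}\ell_{t(r_1)}(w)-\int_{r_1}^{r_2}e^r\,\Psi\big(w,w\ell_{t(r)}'(w)\big)\,dr\to0.\tag{D2}$$

*Compactness.* Up to the negligible updates, $G_t$ is increasing. Its trace divided by $d(s)$ converges to $e^r$, uniformly by monotonicity. For $\operatorname{Re}w>0$, the log determinant is holomorphic in $w$ and $|w|$-Lipschitz in trace norm on positive operators.

Along a subsequence, the preceding convergences hold almost surely for all rational $r_1,r_2,w$. The Montel and Arzelà–Ascoli theorems then give locally uniform subsequential limits $\ell(r,w)$ on $\mathbb R\times\{\operatorname{Re}w>0\}$, with convergence of the $w$-derivatives. By (D2), each limit is $C^1$ for real $w>0$ and satisfies

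$$\partial_r\ell+\ell=\Psi(w,w\partial_w\ell),\qquad0\le\ell\le w,\qquad\partial_w\ell\ge0.\tag{D3}$$

*Uniqueness.* For two solutions put $f=(\ell_1-\ell_2)/w$, so that $|f|\le1$. By (2), $0\le\partial_q\Psi\le1/2$. Therefore

$$\partial_rf-b_*w\,\partial_wf=-(1-b_*)f$$

for a continuous function $b_*$ with values in $[0,1/2]$.

Through every point there is a backward solution of $dw/dr=-b_*w$, defined for all earlier $r$. Along it, a nonzero $|f|$ would grow at exponential rate at least $1/2$. Hence $f=0$.

Equation (D3) is invariant under shifts of $r$ and contains no model parameter. Its unique solution is therefore a universal function $\ell(w)$ with $\ell=\Psi(w,w\ell')$. It follows that $\ell_s(w)\to\ell(w)$ in probability.

*The tail.* Place mass $\lambda_k(s)/d(s)$ at each eigenvalue. These measures converge vaguely on $[0,\infty)$, in probability, to the measure $\varrho$ determined by $\ell'(w)=\int(1+w\lambda)^{-1}\varrho(d\lambda)$. Divide the equation for $\ell$ by $w$ and let $w\to0$. This gives $\ell'(0)=\frac12+\frac12\ell'(0)$, so $\varrho$ has mass one. The eigenvalue counts thus converge, with $\nu(d\lambda)=\varrho(d\lambda)/\lambda$ on $(0,\infty)$.

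Put $\chi(z)=\frac z2+\frac z{2(1+z)}-\log(1+z)$. Expanding the logarithm in $\Psi$ to second order gives, as $w\to0$,

$$\int\chi(w\lambda)\,\nu(d\lambda)=\frac w2+\frac{w\ell'}2-\ell\sim\frac{\sqrt\pi}8w^2\int v^2=\frac\kappa2w^2.$$

Write $\bar\nu(\lambda)=\nu((\lambda,\infty))$. Since $\chi'(z)=z^2/(2(1+z)^2)$, this says

$$\int_0^\infty\frac{\lambda^2\bar\nu(\lambda)}{(z+\lambda)^2}\,d\lambda\sim\frac\kappa z\qquad(z\to\infty).$$

Karamata's theorem [15, Theorem 1.7.4] states that, for nondecreasing $U$, the relation $\int_0^\infty(z+\lambda)^{-2}dU(\lambda)\sim\kappa/z$ implies $U(z)\sim\kappa z$. So $\int_0^z\lambda^2\bar\nu\,d\lambda\sim\kappa z$. Compare the values at $z$ and $(1+\vartheta)z$, use that $\bar\nu$ is monotone, and let $\vartheta\to0$. This gives $\lambda^2\bar\nu(\lambda)\to\kappa$. ∎

### E. Proof of Theorem 1

Let $\mathsf s_k$ denote the $k$-th singular value, and put $A_0=\sqrt{2\kappa}/c$. We use the Ky Fan and Mirsky inequalities [16],

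$$\mathsf s_{i+j-1}(O+O')\le\mathsf s_i(O)+\mathsf s_j(O'),\qquad\sum_k(\mathsf s_k(O)-\mathsf s_k(O'))^2\le\operatorname{tr}|O-O'|^2,$$

together with $\mathsf s_j(O)^q\le\operatorname{tr}|O|^q/j$.

Split $\mathcal M_t$ at time $\min(t,\sqrt{k/N})$, and apply Lemma 4 to both parts at rank $\lceil k/2\rceil$. This gives

$$\|\mathsf s_k(\mathcal M_t)\|_3\le C\sqrt{N/k}\qquad(k\ge1).\tag{E1}$$

We claim that for $t\le T$, $k\to\infty$ and $k=o(m_t)$,

$$\mathsf s_k(\mathcal M_t)/\sqrt{N/k}\to A_0\quad\text{in probability}.\tag{E2}$$

Fix a small $\vartheta>0$ and a large $R$. Let $s=R\sqrt{k/N}$ and $j=\lceil\vartheta k\rceil$, and choose $s'$ with $m_{s'}=\sqrt k$. Then

$$\mathcal M_t-\frac{G_s}{\dot\delta(s)}=(\mathcal M_t-\mathcal M_s)-(\mathcal R_s-\mathcal R_{s'})-\mathcal R_{s'}.$$

Divide the $j$-th singular values of the three terms by $\sqrt{N/k}$. By Lemma 4 and (C3), their expectations are at most

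$$C(R\vartheta)^{-1/3},\qquad C\vartheta^{-1/2}(k^{-\eta/2}+s)^{1/2},\qquad C\vartheta^{-1}k^{-1/4}.$$

Up to these errors, $\mathsf s_k(\mathcal M_t)$ lies between $\lambda_{k+3j}(s)/\dot\delta(s)$ and $\lambda_{k-3j}(s)/\dot\delta(s)$.

The ratios $(k\pm3j)/d(s)$ converge to constants of order $R^{-2}$. So for large $R$, Proposition 1 places $\lambda_{k\pm3j}(s)$ within a factor $1\pm\vartheta$ of $\sqrt{\kappa d(s)/(k\pm3j)}$, with probability tending to one. Also $\sqrt{\kappa d(s)}/\dot\delta(s)\sim A_0\sqrt N$. Letting $N\to\infty$, then $R\to\infty$, then $\vartheta\to0$ proves (E2).

*Part (iv).* If $t\to0$, apply the same estimates to $\mathcal R_t=(\mathcal R_t-\mathcal R_{s'})+\mathcal R_{s'}$. They give $\mathsf s_{2j}(\mathcal R_t)=o(\sqrt{N/k})$ in probability. Now use (E2) at ranks $k\pm2j$ and let $\vartheta\to0$.

*Part (i).* Put $e_k=\mathbb E(\mathsf s_k(\mathcal M_t)/\sqrt{N/k}-A_0)^2$. By (E1) and (E2), these numbers are bounded, and

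$$\lim_{R\to\infty}\limsup_{N\to\infty}\max_{R\le k\le N/R}e_k=0.$$

The remaining ranks have total weight $\sum1/k=O(1+\log R)$. Hence $\sum_{k=k_1}^{k_2}e_k/k=o(\log(k_2/k_1))$. By Mirsky's inequality and (C3),

$$\frac1N\,\mathbb E\sum_k\big(\lambda_k(t)/\dot\delta(t)-\mathsf s_k(\mathcal M_t)\big)^2\le C.$$

These two bounds give (i).

*Part (ii).* The upper bound follows from (E1), (C3) and Ky Fan's inequality. Suppose the lower bound fails. Then along a subsequence there are $\vartheta_N\to0$ such that $\lambda_k\le\vartheta_N\sqrt{N/k}$ with probability bounded below. On this event, $\lambda_i\le\sqrt{\vartheta_N}\sqrt{N/i}$ for all $k\le i\le\min(N,k/\vartheta_N)$. This contradicts (i).

*Part (iii).* The trace was computed after (C1). Part (i) with $k_1=1$ and $k_2=N$ gives $\operatorname{tr}\Sigma_t^2/(N\log N)\to A(t)^2$. ∎

### F. Fluctuations and classification

**Proof of Theorem 2.** Put $t_1=\log N/\sqrt N$. For each pair, $B$ is bounded and $Y_0^4\le Cm_{t_1}$. Lemma 2 gives $\Xi_{t_1}=Y_0+o_P(\sqrt{\log N})$.

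We have $X=\Xi(2y+\Xi)/\dot\delta$, and at time $t_1$ we have $y/\dot\delta\sim\sqrt N/c$ and $\Xi/y\to0$ in probability. Lemma 3 therefore yields

$$\frac{cX_t}{\sqrt N}=2Y_0+\frac c{\sqrt N}\int_{t_1}^t\frac{dM^0_r}{\dot\delta(r)}+o_P(\sqrt{\log N}).$$

Here $2Y_0$ is the distance between the stimuli. The integrals for different pairs are martingales in the common filtration of Appendix C.

After division by $\sqrt{\log N}$, their jumps tend to zero uniformly. Their predictable covariations are

$$\frac{c^2}{\log N}\int_{t_1}^t\frac{N_r\,\phi_r^{(2)}}{N\dot\delta(r)}\,\frac{dr}{\dot\delta(r)},\tag{F1}$$

where $\phi^{(2)}_r$ is the probability that a fresh neuron splits both pairs. The first fraction in the integral is bounded in $L^2$, by (A2) and Lemma 2.

Suppose $t_1\le r\to0$. Then $Y_r/y_r\to1$ in probability for every pair. Put $h^\alpha=j\cdot x_r(a^\alpha)$ and $\varsigma=g\sqrt{2\delta(r)}$. The Gaussian variables $(h^\alpha-h^1)/\varsigma$ converge jointly to $Z_\alpha-Z_1$. They become independent of $h^1$, since their covariances with it are $O((D_r+\Lambda)/(N\varsigma))\to0$.

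Both pairs are split when $\theta$ lies in the intersection of their two field intervals. Since $\varsigma\,\mathbb Ep'(gZ)/\dot\delta\to\sqrt\pi/2$, we get in probability

$$\frac{\phi_r^{(2)}}{\dot\delta(r)}\to\frac{\sqrt\pi}2\int_{\mathbb R}\mathbb P(z\text{ separates both pairs of Gaussians})\,dz.$$

For equal, overlapping and disjoint pairs, the integrands are $2\Phi(1-\Phi)$, $\Phi(1-\Phi)$ and $4\Phi^2(1-\Phi)^2$. The limits are $1$, $1/2$ and $\kappa/2$, which are the covariances of $\xi$.

Now $c^2\int_{t_1}^tdr/\dot\delta\sim\log N$, and times bounded away from zero contribute $O(1)$ to this integral. So (F1) has the same limits. Martingales with uniformly vanishing jumps, whose terminal predictable covariations converge in probability to constants, have jointly Gaussian limits [17]. ∎

**Proof of Theorem 3.** Index the training examples by $1,\dots,M$ and the test example by $0$. By symmetry, let the test example belong to class one.

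The hypotheses of Theorem 2 hold with probability arbitrarily close to one when $C_0$ is large. Input distances divided by $\sqrt{\log N}$ converge in probability to $\sigma\sqrt{2L_0}$ within a class, and to $\sqrt{2L_0(1+\sigma^2)}$ between classes.

The Gram matrix of the responses is

$$d\,\mathrm{Id}+(N-d)\mathbf 1\mathbf 1^{\mathsf T}+E.$$

Here $E_{\alpha\alpha}=O(\Lambda)$, and $E_{\alpha\beta}=-2(D_t(a^\alpha,a^\beta)-N\delta)+O(\Lambda)$ for $\alpha\ne\beta$. Since $E=O_P(\sqrt{N\log N})$, the interpolants exist with probability tending to one.

A difference of class outputs corresponds to a label vector $f$ with $\sum_\beta f_\beta=0$. Without an offset, expanding the inverse training Gram matrix to first order gives the test output

$$\frac1d\sum_{\beta=1}^Mf_\beta\Big(E_{0\beta}-q\sum_{\alpha=1}^ME_{\alpha\beta}\Big)+O_P\Big(\frac{\log N}N\Big),\qquad q=\frac{N-d}{d+M(N-d)}.\tag{F2}$$

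With an offset, the weight vector is $\sum_\beta z_\beta x_t(a^\beta)$ with $\sum z_\beta=0$. The interpolation equations give $z=f/d+O_P(N^{-3/2}\sqrt{\log N})$, and the offset equals $-\mathbf 1^{\mathsf T}Ez/M$. This is (F2) with $q=1/M$.

Divide (F2) by $2\dot\delta\sqrt{N\log N}/(cd)$ and apply Theorem 2. The classes have equal sizes, so the limiting means of the column sums cancel. The limit has mean

$$\sqrt{2L_0}\,\big(\sqrt{1+\sigma^2}-\sigma\big)\sum_{\beta\in\text{class 1}}f_\beta.$$

Up to sign, its random part is

$$\sqrt{\frac\kappa2}\Big(\sum_\beta f_\beta Z_{0\beta}-q\sum_{1\le\alpha<\beta}(f_\alpha+f_\beta)Z_{\alpha\beta}\Big)+\sqrt{\frac{1-\kappa}2}\,\big(1-q(M-2)\big)\sum_\beta f_\beta Z_\beta.$$

Since $\sum_{\alpha<\beta}(f_\alpha+f_\beta)^2=(M-2)|f|^2$, the variance is $s_M^2|f|^2$.

The limiting differences of class outputs are therefore distributed as those of $P$ independent Gaussians of variance $ns_M^2$, with the first shifted by $\sqrt n\,s_M\Delta$. Ties have probability zero. The first is largest with probability $\mathbb E\,\Phi(Z+\Delta)^{P-1}$. ∎
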